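\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Ran}

\title{A counting proof of convergence for the\\ Majorize-Minimize subspace algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Majorize-Minimize subspace algorithm for nonconvex
$\ell_2-\ell_0$ image regularization. Chouzenoux, Jezierska, Pesquet and Talbot
proved that, under the Kurdyka-\L{}ojasiewicz inequality, its iterates form a
sequence of finite length converging to a critical point. We give a short,
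self-contained proof of this theorem under the same assumptions. The customary
concave change of variable in the objective is replaced by a count. For some
$p>1$, only $O(\eps^{p-2})$ iterations have a size between $\eps/2$ and $\eps$,
so the length of the sequence is bounded by a geometric series. The two
estimates needed for this count are obtained by substitution in the normal
equation of the algorithm.
\end{abstract}

\section{Introduction}

This paper gives an elementary explanation of why the Majorize-Minimize (MM)
subspace algorithm converges. The algorithm addresses the problem
\begin{equation}\label{e:F}
\underset{x\in\R^N}{\mathrm{minimize}}\quad
F(x)=\Phi(Hx-y)+\sum_{s=1}^S\psi_s(\|V_sx-c_s\|)+\|V_0x\|^2,
\end{equation}
where $H\in\R^{Q\times N}$ is nonzero, $y\in\R^Q$, $V_s\in\R^{P_s\times N}$,
$c_s\in\R^{P_s}$, and the norms are Euclidean. In image recovery,
$\Phi\colon\R^Q\to\R$ measures the fit to the data $y$, while the potentials
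$\psi_s\colon\R\to\R$ favor sparse image gradients or frame coefficients. None
of these functions has to be convex.

The method repeatedly minimizes a quadratic majorant of $F$ along a few
directions. It is due to Chouzenoux, Idier and Moussaoui \cite{CIM}. The
convergence of its iterates under the Kurdyka-\L{}ojasiewicz (KL) inequality is
the main theorem of Chouzenoux, Jezierska, Pesquet and Talbot
\cite[Sec.~4.2]{CJPT}. Later work covers rates in the strongly convex case
\cite{CP} and block updates \cite{CF}.

The proof in \cite{CJPT} follows a pattern going back to \L{}ojasiewicz
\cite{Loj}: the length of a step is compared with the decrease of a concave
function of the objective, and the resulting inequalities are telescoped. For
algorithms, this pattern has two standard forms:
\begin{enumerate}
\item that of Absil, Mahony and Andrews \cite{AMA}, which uses the gradient at
the start of a step (see also \cite[Theorem~5]{FGP} and
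\cite[Theorem~2.3]{SU});
\item that of Attouch, Bolte and Svaiter \cite{ABS}, which uses a subgradient at
the end of a step and needs an additional arithmetic-geometric mean inequality
(see \cite{Tao} for a recent instance).
\end{enumerate}
The first form, combined with the lemmas of \cite{CJPT}, is the shortest earlier
route to the theorem that we know.

Our proof uses no such change of variable. By the time an iteration of size
about $\eps$ occurs, $F$ is within $O(\eps^p)$ of its limit, where $p>1$. Each
iteration of that size lowers $F$ by at least a constant times $\eps^2$. There
are therefore $O(\eps^{p-2})$ of them, with total length $O(\eps^{p-1})$, and
this is summable over $\eps=1,\frac12,\frac14,\ldots$ The contributions are:
\begin{itemize}
\item to obtain the finite length property from this count alone;
\item to derive the required estimates from one linear identity, for any number
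of MM sub-iterations and without quoting a descent theorem.
\end{itemize}

Several ingredients are borrowed. The majorant is the classical half-quadratic
one \cite{AIG,CBAB}, and the boundedness argument and the first estimate of
Lemma~\ref{l:two} are essentially those of \cite{CJPT}. All three are proved
again below. Dividing the available decrease by the decrease per iteration is
the basic device of complexity analysis \cite[Sec.~1.2.3]{Nes}, and grouping
terms by powers of two is as old as Cauchy's condensation test. A
continuous-time counterpart of the summability statement that we reach by
counting appears in \cite{FS}. We are not aware of an earlier KL convergence
proof that sorts the steps by size and counts them.

Section~\ref{s:class} lists the assumptions on $F$, and Section~\ref{s:method}
describes the algorithm and its majorant. The theorem is proved in
Section~\ref{s:cv}. Section~\ref{s:comp} compares the argument with earlier ones.

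\section{Class of objective functions}\label{s:class}

Our Assumptions~\ref{a:coer}, \ref{a:smooth} and \ref{a:dir} are Assumptions 1,
3 and 4 of \cite{CJPT}. There, the potentials carry a parameter $\delta>0$. It
is fixed in the convergence theorem, so we omit it.

\begin{assumption}\label{a:coer}\leavevmode
\begin{enumerate}
\item $\Phi$ is continuous, and $\Phi(z)\to+\infty$ as $\|z\|\to+\infty$.
\item Each $\psi_s$ is continuous and nonnegative.
\item $\Ker H\cap\Ker V_0=\{0\}$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:smooth}\leavevmode
\begin{enumerate}
\item $\Phi$ is differentiable and $\nabla\Phi$ is $L$-Lipschitz.
\item Each $\psi_s$ is differentiable, with derivative $\dot\psi_s$.
\item Each function $u\mapsto\psi_s(\sqrt u)$ is concave on $[0,+\infty)$.
\item Each function $\omega_s(t)=\dot\psi_s(t)/t$ maps $(0,+\infty)$ into a
bounded interval $[0,\overline\omega_s]$ and has a finite limit at $0$, denoted
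by $\omega_s(0)$.
\end{enumerate}
\end{assumption}

The last item gives $0\le\psi_s(t)-\psi_s(0)\le\overline\omega_st^2/2$ for
$t\ge0$. Hence $F$ is differentiable everywhere, including at points where
$V_sx=c_s$. Also $L>0$, because an affine function cannot satisfy
Assumption~\ref{a:coer}(i).

\section{Optimization method}\label{s:method}

\subsection{Subspace algorithm}

Fix $\mu\ge L$ and set
\[
A_0=\mu H^\top H+2V_0^\top V_0,\qquad
A(x)=A_0+\sum_{s=1}^S\omega_s(\|V_sx-c_s\|)\,V_s^\top V_s .
\]
By Assumptions~\ref{a:coer}(iii) and \ref{a:smooth}(iv), there are constants
$\eta,\nu>0$ such that, in the order of symmetric matrices,
\begin{equation}\label{e:spec}
(\forall x\in\R^N)\qquad \eta I\preceq A_0\preceq A(x)\preceq\nu I .
\end{equation}

Fix $x_0\in\R^N$ and a number $J\ge1$ of sub-iterations. Iteration $k\in\N$
takes a matrix of directions $D_k\in\R^{N\times M}$, with $1\le M\le N$, and
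computes
\begin{equation}\label{e:algo}
\left\{
\begin{array}{l}
x_k^0=x_k,\\[1mm]
\text{for } j=0,\ldots,J-1\\[1mm]
\quad\left\lfloor
\begin{array}{l}
h_k^j=-D_k\big(D_k^\top A(x_k^j)D_k\big)^\dagger D_k^\top\nabla F(x_k^j),\\[1mm]
x_k^{j+1}=x_k^j+h_k^j,
\end{array}\right.\\[4mm]
x_{k+1}=x_k^J,
\end{array}\right.
\end{equation}
where $\dagger$ denotes the pseudo-inverse. This is the algorithm of
\cite{CJPT}, written in terms of the points $x_k^j=x_k+D_ku_k^j$ instead of the
step size vectors $u_k^j$.

No rank condition is placed on $D_k$. By \eqref{e:spec}, the symmetric matrix
$B=D_k^\top A(x_k^j)D_k$ has the same kernel as $D_k$, hence the same range as
$D_k^\top$. Thus $BB^\dagger D_k^\top=D_k^\top$, which gives the \emph{normal
equation}
\begin{equation}\label{e:normal}
(\forall v\in\Ran D_k)\qquad v^\top A(x_k^j)\,h_k^j=-v^\top\nabla F(x_k^j).
\end{equation}

\subsection{Quadratic majorant}

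\begin{lemma}\label{l:maj}
Under Assumption~\ref{a:smooth}, for all $x,h\in\R^N$,
\[
F(x+h)\le F(x)+\nabla F(x)^\top h+\tfrac12h^\top A(x)h .
\]
\end{lemma}

\begin{proof}
For $z,z'\in\R^Q$ and $t,t'\ge0$, we have
\begin{align*}
\Phi(z')&\le\Phi(z)+\nabla\Phi(z)^\top(z'-z)+\tfrac\mu2\|z'-z\|^2,\\
\psi_s(t')&\le\psi_s(t)+\tfrac12\omega_s(t)\,(t'^2-t^2).
\end{align*}
The first line follows by integrating $\nabla\Phi$ from $z$ to $z'$. The second
says that the concave function $\psi_s(\sqrt{\cdot})$ lies below its tangent at
$t^2>0$, and it extends to $t=0$ by continuity. Take $z=Hx-y$ and
$t=\|V_sx-c_s\|$, and let $z',t'$ be the same expressions at $x+h$. Summing and
adding $\|V_0(x+h)\|^2$, we bound $F(x+h)$ by a quadratic polynomial in $h$ with
Hessian $A(x)$. The bound is an equality at $h=0$, so both sides also have the
same gradient there. This identifies the polynomial as the one stated.
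\end{proof}

\section{Convergence result}\label{s:cv}

Write $g_k=\nabla F(x_k)$, and define the \emph{size} of iteration $k$ as the
length of its longest sub-step:
\begin{equation}\label{e:size}
m_k=\max_{0\le j<J}\|h_k^j\|,\qquad\text{so that}\qquad\|x_{k+1}-x_k\|\le Jm_k .
\end{equation}
The directions are subject to one condition.

\begin{assumption}\label{a:dir}
There are $\gamma_0,\gamma_1>0$ such that, for every $k\in\N$, the first column
$d_k$ of $D_k$ satisfies $g_k^\top d_k\le-\gamma_0\|g_k\|^2$ and
$\|d_k\|\le\gamma_1\|g_k\|$.
\end{assumption}

\subsection{Preliminary estimates}

\begin{lemma}\label{l:two}
Under Assumptions~\ref{a:coer}--\ref{a:dir}, with $b=\nu\gamma_1/\gamma_0$, we
have for every $k\in\N$
\[
F(x_k)-F(x_{k+1})\ge\frac\eta2\,m_k^2\qquad\text{and}\qquad\|g_k\|\le b\,m_k .
\]
\end{lemma}

\begin{proof}
Take $v=h_k^j$ in \eqref{e:normal}. Lemma~\ref{l:maj} and \eqref{e:spec} then give
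\[
F(x_k^j)-F(x_k^{j+1})\ge\tfrac12(h_k^j)^\top A(x_k^j)h_k^j\ge\tfrac\eta2\|h_k^j\|^2,
\]
and summing over $j$ proves the first estimate. For the second, take $j=0$ and
$v=d_k$ in \eqref{e:normal}:
\[
\gamma_0\|g_k\|^2\le-d_k^\top g_k=d_k^\top A(x_k)h_k^0\le\gamma_1\|g_k\|\,\nu\,m_k .
\qedhere
\]
\end{proof}

\subsection{Convergence theorem}

We use the KL inequality in the form assumed in \cite{CJPT}.

\begin{definition}\label{d:KL}
A differentiable function $F\colon\R^N\to\R$ satisfies the KL inequality if each
point $\widetilde x$ and each bounded neighborhood $E$ of $\widetilde x$ admit
constants $\kappa,\zeta>0$ and $\theta\in[0,1)$ such that
\[
x\in E\ \text{ and }\ |F(x)-F(\widetilde x)|<\zeta
\quad\Longrightarrow\quad
\|\nabla F(x)\|\ge\kappa\,|F(x)-F(\widetilde x)|^\theta .
\]
\end{definition}

One may always take $\theta>0$: after $\zeta$ is reduced to at most $1$,
increasing $\theta$ only weakens the inequality.

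\begin{theorem}[{\cite[Sec.~4.2]{CJPT}}]\label{t:main}
Let Assumptions~\ref{a:coer}--\ref{a:dir} hold, and let $F$ satisfy the KL
inequality. Then the iterates of \eqref{e:algo} satisfy
\[
\sum_{k=0}^{+\infty}\|x_{k+1}-x_k\|<+\infty
\]
and converge to a critical point of $F$.
\end{theorem}

\begin{proof}
\emph{A cluster point.} By Lemma~\ref{l:two}, $F(x_k)$ is nonincreasing. As the
$\psi_s$ are nonnegative, it follows that
$\Phi(Hx_k-y)+\|V_0x_k\|^2\le F(x_0)$. Since $\Phi$ is coercive and bounded
below, $(Hx_k)$ and $(V_0x_k)$ are bounded. So is $(x_k)$, because
$\eta\|x_k\|^2\le x_k^\top A_0x_k$. Let $\widetilde x$ be a cluster point. By
continuity, the gap $r_k=F(x_k)-F(\widetilde x)$ decreases to $0$, and
Lemma~\ref{l:two} shows that $m_k\to0$ and $g_k\to0$.

Apply Definition~\ref{d:KL}, with $\theta>0$, to a ball centered at
$\widetilde x$ that contains every iterate. Choose $k^*$ such that $r_k<\zeta$
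and $m_k\le1$ for $k\ge k^*$. For these $k$ we have
$\kappa r_k^\theta\le\|g_k\|\le b\,m_k$, that is,
\begin{equation}\label{e:gap}
r_k\le C\,m_k^{\,p},\qquad\text{where } p=1/\theta>1\text{ and }C=(b/\kappa)^p .
\end{equation}

\emph{The count.} For $\eps>0$, let
$K(\eps)=\{k\ge k^*\mid\eps/2<m_k\le\eps\}$. If this set is nonempty, then by
\eqref{e:gap} the gap at its first element is at most $C\eps^p$. By
Lemma~\ref{l:two}, each of its elements lowers the gap by at least
$\eta\eps^2/8$. The gap never increases and is never negative, so the number of
elements satisfies
\begin{equation}\label{e:count}
|K(\eps)|\le\frac{8C}{\eta}\,\eps^{p-2}.
\end{equation}
Every $k\ge k^*$ with $m_k\ne0$ lies in $K(2^{-n})$ for some $n\in\N$. Therefore
\[
\sum_{k\ge k^*}m_k\le\sum_{n=0}^{+\infty}2^{-n}\,|K(2^{-n})|
\le\frac{8C}{\eta}\sum_{n=0}^{+\infty}2^{-n(p-1)}<+\infty .
\]
By \eqref{e:size}, the sequence $(x_k)$ has finite length. It therefore
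converges, and its limit is $\widetilde x$.

\emph{Criticality.} For any $h\in\R^N$, Lemma~\ref{l:maj} and \eqref{e:spec} give
$F(x_k+h)\le F(x_k)+g_k^\top h+\frac\nu2\|h\|^2$. In the limit,
$F(\widetilde x+h)-\frac\nu2\|h\|^2\le F(\widetilde x)$. The left-hand side is
thus maximal at $h=0$, where its gradient is $\nabla F(\widetilde x)$. Hence
$\nabla F(\widetilde x)=0$.
\end{proof}

\section{Comparison with earlier proofs}\label{s:comp}

The proof in \cite{CJPT} starts from two estimates of the form
\begin{equation}\label{e:old}
r_k-r_{k+1}\ge c\,\|g_k\|^2,\qquad r_k-r_{k+1}\ge c'\,\|x_{k+1}-x_k\|^2 .
\end{equation}
The first is quoted from \cite[Theorem~1]{CIM}. Such an estimate is usually
proved by a separate minimization of the majorant along a line, as in
\cite[App.~A.3]{CP}. The proof then introduces the potential $r_k^{1-\theta}$
through the concavity inequality
\begin{equation}\label{e:conc}
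(1-\theta)(r_k-r_{k+1})\le r_k^\theta\big(r_k^{1-\theta}-r_{k+1}^{1-\theta}\big),
\end{equation}
and telescopes twice, once for the gradients and once for the steps.

One summation can be saved. The geometric mean of the two estimates
\eqref{e:old} is the descent condition of \cite{AMA}, whose argument then
applies \eqref{e:conc} once, after setting aside the case where some $r_k$
vanishes. Table~\ref{t:comp} compares both routes with ours. All three also need
the majorant, the normal equation and the boundedness of the iterates.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|}
\hline
 & Proof in \cite{CJPT} & Route through \cite{AMA} & Present proof\\
\hline\hline
Gradient estimate & theorem of \cite{CIM} & theorem of \cite{CIM} & $v=d_k$ in \eqref{e:normal}\\
\hline
Sub-iterations & Jensen's inequality & Jensen's inequality & longest sub-step\\
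\hline
Combining the estimates & AM--GM inequality & geometric mean & the count \eqref{e:count}\\
\hline
Auxiliary potential & $r_k^{1-\theta}$, with \eqref{e:conc} & $r_k^{1-\theta}$, with \eqref{e:conc} & none\\
\hline
Final summation & two telescoping sums & one telescoping sum & geometric series\\
\hline
Criticality & closed graph of $\nabla F$ & continuity of $\nabla F$ & Lemma~\ref{l:maj} again\\
\hline
\end{tabular}
\caption{Ingredients of three proofs of Theorem~\ref{t:main}.}
\label{t:comp}
\end{table}

The saving in length comes mainly from Lemma~\ref{l:two}, and from never having
to compute $\nabla F$ or prove that it is continuous. The telescoping step of
\cite{AMA} is itself only a few lines long, and the gain there is that the count
is more elementary. It needs no potential to be guessed and no calculus, and
sequences that become stationary require no separate case.

The count also treats the two standard forms mentioned in the introduction in
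the same way. Suppose that the second estimate of Lemma~\ref{l:two} is replaced
by $\|g_{k+1}\|\le b\,m_k$, which is the type of condition used in \cite{ABS}.
Then \eqref{e:gap} becomes $r_{k+1}\le Cm_k^p$, so the gap is at most $C\eps^p$
just \emph{after} the first element of $K(\eps)$. This adds $1$ to the
right-hand side of \eqref{e:count} and $2$ to the final sum, and nothing else
changes. The telescoping method needs an additional inequality and a two-term
recursion to cover this case.

\section{Conclusion}

We have proved the convergence theorem of \cite{CJPT} under its original
assumptions, including a nonconvex data term, any number $J$ of sub-iterations
and rank-deficient direction matrices. The normal equation shows that the size
of an iteration controls both the decrease of the objective and the gradient.
The KL inequality then limits the number of iterations of each size, and finite
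length follows by summing a geometric series.

\begin{thebibliography}{99}\small

\bibitem{AMA}
P.-A. Absil, R. Mahony, and B. Andrews,
\emph{Convergence of the iterates of descent methods for analytic cost functions},
SIAM J. Optim., 16 (2005), pp.~531--547.

\bibitem{AIG}
M. Allain, J. Idier, and Y. Goussard,
\emph{On global and local convergence of half-quadratic algorithms},
IEEE Trans. Image Process., 15 (2006), pp.~1130--1142.

\bibitem{ABS}
H. Attouch, J. Bolte, and B. F. Svaiter,
\emph{Convergence of descent methods for semi-algebraic and tame problems:
proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods},
Math. Program., 137 (2013), pp.~91--129.

\bibitem{CBAB}
P. Charbonnier, L. Blanc-F\'eraud, G. Aubert, and M. Barlaud,
\emph{Deterministic edge-preserving regularization in computed imaging},
IEEE Trans. Image Process., 6 (1997), pp.~298--311.

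\bibitem{CF}
E. Chouzenoux and J.-B. Fest,
\emph{Convergence analysis of block Majorize-Minimize subspace approaches},
preprint, Optimization Online.

\bibitem{CIM}
E. Chouzenoux, J. Idier, and S. Moussaoui,
\emph{A Majorize-Minimize strategy for subspace optimization applied to image restoration},
IEEE Trans. Image Process., 20 (2011), pp.~1517--1528.

\bibitem{CJPT}
E. Chouzenoux, A. Jezierska, J.-C. Pesquet, and H. Talbot,
\emph{A Majorize-Minimize subspace approach for $\ell_2-\ell_0$ image regularization},
SIAM J. Imaging Sci., 6 (2013), pp.~563--591. Numbering follows arXiv:1112.6272.

\bibitem{CP}
E. Chouzenoux and J.-C. Pesquet,
\emph{Convergence rate analysis of the Majorize-Minimize subspace algorithm -- extended version},
arXiv:1603.07301, 2016.

\bibitem{FS}
E. Feireisl and F. Simondon,
\emph{Convergence for semilinear degenerate parabolic equations in several space dimensions},
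J. Dynam. Differential Equations, 12 (2000), pp.~647--673.

\bibitem{FGP}
P. Frankel, G. Garrigos, and J. Peypouquet,
\emph{Splitting methods with variable metric for Kurdyka-\L{}ojasiewicz functions
and general convergence rates},
J. Optim. Theory Appl., 165 (2015), pp.~874--900. Numbering follows arXiv:1405.1357.

\bibitem{Loj}
S. \L{}ojasiewicz,
\emph{Sur les trajectoires du gradient d'une fonction analytique},
in Seminari di Geometria 1982--1983, Universit\`a di Bologna, 1984, pp.~115--117.

\bibitem{Nes}
Y. Nesterov,
\emph{Introductory Lectures on Convex Optimization}, Kluwer, Boston, 2004.

\bibitem{SU}
R. Schneider and A. Uschmajew,
\emph{Convergence results for projected line-search methods on varieties of
low-rank matrices via \L{}ojasiewicz inequality},
SIAM J. Optim., 25 (2015), pp.~622--646.

\bibitem{Tao}
M. Tao,
\emph{Whole-sequence convergence of variable-smoothing full-splitting methods via
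a lifted Kurdyka-\L{}ojasiewicz framework},
arXiv:2609.28306, 2026.

\end{thebibliography}
\end{document}
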